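# Streaming Algorithms for *k*-Center Clustering with Arbitrary Constraints on Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers, anonymity, capacities and proportional fairness all restrict a clustering through the number of points of each kind that its clusters receive. We give one randomized single-pass algorithm that meets any constraint of this form exactly, in any metric space. It returns centers, cluster counts and a radius for which an allocation exists. The radius is within $4+\epsilon$ of the optimum with unrestricted centers when the algorithm uses input points, possibly repeated, as centers. It is within $3+\epsilon$ when all centers come from a given list $F$. For $n$ points of $\chi$ disjoint colors and at most $z$ outliers, the memory is $O(\epsilon^{-1}\ln(\epsilon^{-1})\,\chi(z+k^3\log^5N))$, where $N=n+|F|+1/\epsilon$. The search that follows the pass takes time exponential in $k\chi$. For outliers together with a minimum cluster size, we obtain $4+\epsilon$ in polynomial time, with memory independent of that size. Both factors are optimal in their settings: beating them takes $\Omega(n)$ bits, already for uniform capacities and for outliers with anonymity.

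**Keywords:** clustering, k-center, streaming, outliers, anonymity, capacities, fairness.

## 1 Introduction

The $k$-center problem asks for $k$ balls of the smallest possible common radius that cover $n$ points of a metric space. Gonzalez [13] and Hochbaum and Shmoys [15] showed how to approximate the radius within a factor of 2. Applications often ask for more than coverage. One may wish to discard $z$ noisy points [10], to hide each person in a cluster of at least $b$ people [2], to limit the load of a center [18], or to represent demographic groups proportionally in every cluster [12]. Offline algorithms have been designed for each requirement and for several combinations [2,3,24].

McCutchen and Khuller [20] studied two of these requirements in the *streaming* model, where the points are read once and only a few can be stored. For outliers they obtained a $(4+\epsilon)$-approximation with $O(\epsilon^{-1}kz)$ memory, and $3+\epsilon$ given an oracle for finding centers. Unlike the earlier sampling method [11], theirs never exceeds the outlier budget. For anonymity they obtained $6+\epsilon$ by a different algorithm. They left open how to treat both requirements together, whether outliers need as much memory, and whether the factor for anonymity can be lowered.

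Later work on streaming $k$-center has treated outliers in doubling metrics [6,8], constrained problems in Euclidean space [16], matroid constraints on the centers [17], and fairness with two passes [5]. For $k$-median and $k$-means there is a general theory, in which a single coreset serves every constraint on cluster sizes [7,23]. Those objectives are sums, so a few misplaced points can be charged to the total cost. Under the $k$-center objective, one misplaced point can determine the radius.

We determine the best factor that a single pass with small memory can guarantee for the whole class of such constraints. Each input point has one of $\chi$ colors. A *clustering* consists of $k'\le k$ centers $c_j$ and disjoint nonempty sets $O_j$ of input points that together omit at most $z$ points. Its radius is the largest distance from a point of some $O_j$ to $c_j$. Centers may coincide and need not belong to their own clusters. The *profile* of a clustering is the matrix whose entry $m_{ja}$ counts the points of color $a$ in $O_j$. A *rule*, given by a membership test, says which clusterings are permitted. There are two versions of the problem.

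- **Free centers.** The rule is any condition on the profile. The optimum may place centers anywhere in the metric space, while the algorithm uses input points. This is the setting of the factors 4 and 6 in [20].
- **Listed centers.** All centers come from a finite list $F$ of sites, which can be enumerated after the pass and is not charged to memory. The rule is any condition on the centers and the profile together.

The first version includes outliers, anonymity, uniform capacities, proportional fairness, outlier budgets for each color, and all their combinations. The second also includes capacities that depend on the site and matroid or knapsack constraints on the sites.

Our main result (Theorem 4.3) is a one-pass algorithm that, for any rule and with probability 0.9, achieves $4+\epsilon$ with free centers and $3+\epsilon$ with listed centers. It reports centers, a radius, and the exact profile of a permitted clustering with those centers and that radius. It does not report the allocation of individual points. For fixed $\epsilon$ and $\chi$, its memory is $O(z)$ plus $k^3$ times logarithmic factors. The rule is consulted only after the pass, in an exhaustive search that takes exponential time.

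For outliers and anonymity together, with free centers, we replace the search by a polynomial-time procedure at a cost in memory (Theorem 5.5). Finally, we show that beating 4 or 3 requires linear memory, even for very simple rules (Theorem 6.1). The factors are therefore optimal for the class, though a particular rule may allow a smaller one.

These results address the three questions from [20], using randomization. The combined problem admits the factor previously known for outliers alone. With exhaustive search, the product $kz$ in the memory becomes a sum. The factor for anonymity drops from 6 to 4 in polynomial time, and 4 is optimal for small-memory algorithms that report their radius.

The usual way to preserve counts is to move every point to a stored representative within twice the optimal radius, solve the weighted instance, and move the points back. This pays for the movement twice and gives factors of 8 and 5 in our two versions. A random sample does not move points, but its counts are inexact. Our main idea is that the two methods fail in complementary circumstances. If few outside points lie near a cluster, random representatives are unlikely to carry any of its points across its boundary. If many lie near it, they supply a surplus that pays for the sampling error.

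## 2 Guessing the Radius by Parallelization

In this section, we reduce the problem to testing a single guess of the radius. The construction follows [20] and Guha [14].

Throughout, $\gamma=4$ for free centers and $\gamma=3$ for listed centers, with $F=\emptyset$ in the former case. The stream length $n\ge2$ is known, and repeated locations count as different points. We assume that $k,\chi\le n$, that $z<n$, and that $0<\epsilon\le1/2$, and we put $N=n+|F|+1/\epsilon$. A word of memory holds a point, a distance, or $O(\log N)$ bits. Distances can be evaluated only between points in memory. The stream and the rule do not depend on the algorithm's random choices. We assume that a permitted clustering exists and write $r^*$ for the optimal radius.

A *proposal* is a list of centers, possibly with a profile. It is *valid at radius* $R$ if some permitted clustering of radius at most $R$ agrees with it. A *test* for a guess $r>0$, with error $\delta\le0.01$, is a one-pass procedure that either makes a proposal or gives up, subject to two conditions:

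1. The probability that it makes a proposal that is not valid at radius $\gamma r$ is at most $\delta$.
2. If some permitted clustering has radius at most $r$, it makes a proposal with probability at least 0.92.

**Lemma 2.1.** *Suppose we have a test, and an offline $\gamma$-approximation for inputs given as at most $k+z$ locations with color counts. Then a one-pass algorithm returns, with probability at least 0.9, a proposal and a radius $R\le(\gamma+O(\epsilon))r^*$ at which the proposal is valid. It runs at most $G=O(\epsilon^{-1}\ln(\epsilon^{-1}))$ tests at a time with $\delta=1/(100G)$, calls the offline algorithm once, and uses $O(\chi(k+z))$ further memory. It runs in polynomial time if the test and the offline algorithm do.*

*Proof.* Run the Doubling Algorithm [9] with $k+z$ centers. This deterministic algorithm maintains a nondecreasing lower bound $\lambda$ on the radius needed to cover the input with $k+z$ balls. It assigns every point read so far to one of at most $k+z$ stored points within distance $8\lambda$, and it changes the assignment only by merging classes. We can therefore keep color counts for the stored points. We call this weighted set the *summary*. Initially $\lambda=0$, and always $\lambda\le r^*$.

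Keep a test running for each integer power $r$ of $1+\epsilon$ with $\lambda\le r<8\lambda/\epsilon$. When an arriving point brings a new guess $r$ into this range, the preceding summary has moved each point by at most $\epsilon r$. Feed that summary to the new test one copy at a time, followed by the arriving point and the rest of the stream. Each test thus reads a fixed stream that differs from the input by movements of at most $\epsilon r$.

At the end, attach the radius $(\gamma+\epsilon)r$ to the proposal, if any, of each running test. Also solve the final summary offline and add $8\lambda$ to the resulting radius. Return the proposal with the smallest radius. With probability at least 0.99, all these proposals are valid at their radii.

If $r^*=0$, then $\lambda=0$ and the offline solution is optimal. Otherwise let $r$ be the least power of $1+\epsilon$ exceeding $r^*/(1-\epsilon)$, so that $r\ge\lambda$. If $r<8\lambda/\epsilon$, its test is running on a stream with a permitted clustering of radius at most $r$, and it makes a proposal with probability at least 0.92. If not, then $8\lambda\le\epsilon r$, and the offline solution has radius at most $\gamma(r^*+8\lambda)+8\lambda$. Either way we obtain $(\gamma+O(\epsilon))r^*$. □

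## 3 Counting with a Margin

Fix a guess $r$ and a stream $P$, and ignore colors for now. Two points are *neighbors* if their distance is at most $2r$. The stream is *coverable* if it is the union of at most $k$ sets of mutual neighbors and at most $z$ further points. Any stream with a clustering of radius $r$ is coverable, and so are its substreams.

For a set $U$ of centers, let $B(U)$ be the set of points of $P$ within distance $\gamma r$ of some member of $U$. We want a lower bound on $|B(U)|$ that is at least the total size of the clusters that $U$ is meant to serve. The bound must not fall short by even one point.

We first set aside some points deterministically. To *layer* a stream into $T$ layers, store each arriving point in the first layer that contains none of its neighbors, and let it *pass* if there is no such layer. A passing point has an earlier neighbor in every layer. No layer contains two neighbors, so a coverable stream leaves at most $kT+z$ points in the layers.

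Unless stated otherwise we take $T=\lfloor z/k\rfloor+1$ and write $Q$ for the set of stored points. Then $z\le kT$, and for a coverable stream
$$|Q|\le 2z+k,\qquad |Q|\le 2kT. \tag{1}$$

Layering resembles the peeling of [1]. The random leaders below are opened in the manner of Meyerson [21], and counting with an uncertain margin is familiar from approximate range searching [4]. The algorithm has an accuracy parameter $\eta$ and a sample size $s$, which we choose later.

**Algorithm 3.1 (Cascade).** Let $L=\lceil\log_2n\rceil$, and let $\pi_\ell=2^{-\ell}/T$ for $0\le\ell\le L$. Each of the levels $0,\dots,L$ has *leaders*, and each leader has a *group*, of which we store only the size. The leaders of level 0 are the points of one layer, chosen uniformly at random before the stream begins. The other levels start with no leaders.

A point $p$ that passes the layers enters level $L$. On reaching level $\ell$, it is handled as follows:

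1. If $p$ has a neighbor among the leaders of level $\ell$, it joins the group of the first such leader and stops. This always happens at level 0.
2. Otherwise, with probability $\pi_\ell$, it becomes a leader of level $\ell$, joins its own group, and stops.
3. Otherwise it drops to level $\ell-1$.

Let $P_\ell$ be the set of points that reach level $\ell$. Maintain $n_\ell=|P_\ell|$ and, by reservoir sampling [25] with separate randomness, $s$ independent uniform samples from $P_\ell$. □

Put $P_{-1}=\emptyset$ and $n_{-1}=0$. For each $\ell\in\{-1,\dots,L\}$, the stream is partitioned into $Q$, $P_\ell$, and the groups at levels above $\ell$. We count the three parts separately.

If the leader of a group $g$ is within $(\gamma-2)r$ of a center $c$, then $g\subseteq B(\{c\})$, and we give $c$ the *credit* $w(c,g)=|g|$. Otherwise the credit may be any known number between 0 and $|g\cap B(\{c\})|$, and it is 0 by default. Let $w(U,g)=\max_{c\in U}w(c,g)$. Let $\phi_\ell(U)$ be the fraction of the level-$\ell$ samples that lie in $B(U)$. Define
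$$e_\ell(U)=|Q\cap B(U)|+\sum_{g\text{ above level }\ell}w(U,g)+n_\ell\bigl(\phi_\ell(U)-\eta\bigr), \tag{2}$$
where the last term is 0 if $n_\ell=0$.

The cascade is *accurate for* $U$ if, at every level with $n_\ell>0$, the number $n_\ell\phi_\ell(U)$ is within $\eta n_\ell$ of $|P_\ell\cap B(U)|$. A set $X\subseteq P$ is *thin at level* $\ell$ if
$$|X\cap(Q\cup P_\ell)|<2\eta n_\ell .$$
No set is thin at level $-1$. The cascade *respects* $X$ if, for every level $\ell$ at which $X$ is thin, $X$ contains no leader of level $\ell$.

To see the purpose of these definitions, consider a cluster $O$ with center $c$, and let $X$ be the set of points outside $O$ that have a neighbor in $O$. A leader in $X$ may collect points of $O$ for which $c$ receives no credit. If the cascade respects $X$, this can happen only at levels where $X$ is not thin. We switch from credits to sampling at the highest such level. There the points of $X$, which all lie in $B(\{c\})$, are numerous enough to make up for the sampling error.

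**Lemma 3.2.** *Let $\kappa=3k(L+1)$.*

*(a) If $P$ is coverable, the expected number of leaders is at most $\kappa$.*

*(b) If $P$ is coverable, the cascade respects any fixed set $X$ with probability at least $1-2\eta\kappa$.*

*(c) The cascade is accurate for any fixed $U$ with probability at least $1-2(L+1)\exp(-2\eta^2s)$. If it is accurate for $U$, then $e_\ell(U)\le|B(U)|$ for all $\ell$.*

*(d) Suppose the cascade is accurate for $U$, and let $O$ and $X$ be disjoint subsets of $B(U)$. If $X$ is not thin at level $\ell$, and $w(U,g)\ge|g\cap O|$ for every group $g$ above level $\ell$, then $e_\ell(U)\ge|O|$.*

*Proof.* We first show that $\mathbb E[\pi_\ell n_\ell]\le3k$ for a coverable stream. This is clear for $\ell=L$, since $\pi_Ln\le1$. For $0\le\ell<L$, consider one of the $k$ sets of mutual neighbors. Each of its points that drops from level $\ell+1$ has lost a coin toss there. Once one of its points wins such a toss, no later one drops. The set therefore contributes at most $1/\pi_{\ell+1}=2/\pi_\ell$ points to $P_\ell$ in expectation. Hence $\mathbb E[\pi_\ell n_\ell]\le2k+\pi_\ell z\le3k$.

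Now condition on the coin tosses above level $\ell$, which determine $P_\ell$. Only points of $Q\cup P_\ell$ can lead at level $\ell$, and each does so with probability at most $\pi_\ell$. For $\ell=0$, this holds because each layer is chosen with probability $1/T$.

For $\ell\ge1$ the leaders lie in $P_\ell$, so their expected number is at most $\mathbb E[\pi_\ell n_\ell]\le3k$. At level 0 it is $|Q|/T\le2k$. This proves (a).

The probability that $X$ is thin at level $\ell$ and contains a leader of that level is at most $\mathbb E[2\eta n_\ell\pi_\ell]\le6\eta k$. Summing over the levels proves (b).

The first statement of (c) is Hoeffding's inequality at each level, conditioned on $P_\ell$. For the second, each term of (2) is at most the number of points of $B(U)$ in the corresponding part of the partition.

For (d), the first and last terms of (2) add up to at least
$$|B(U)\cap(Q\cup P_\ell)|-2\eta n_\ell\ \ge\ |O\cap(Q\cup P_\ell)|+|X\cap(Q\cup P_\ell)|-2\eta n_\ell\ \ge\ |O\cap(Q\cup P_\ell)|.$$
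The middle term is at least the number of remaining points of $O$. □

## 4 Clustering with Arbitrary Rules

Let $B_a(U)$ be the set of points of color $a$ within $\gamma r$ of $U$. By Hall's theorem, centers $c_1,\dots,c_{k'}$ can realize a profile $(m_{ja})$ at radius $\gamma r$ if and only if
$$\sum_{j\in J}m_{ja}\le\bigl|B_a(\{c_j:j\in J\})\bigr|\qquad\text{for every color }a\text{ and every nonempty }J\subseteq\{1,\dots,k'\}. \tag{3}$$
We will certify these inequalities with cascades.

Free centers bring one more difficulty. A small optimal cluster may be scattered among much larger ones, so that none of its points is stored, and yet the rule may insist on a cluster of exactly its size. We serve it from a stored neighbor of its *first* point. That neighbor is within $4r$ of the whole cluster and arrives before all of it, so it can count the cluster's points as they go by.

**Algorithm 4.1 (Test for an arbitrary rule).** Let $\eta=1/(40\kappa)$ and $s=\lceil\eta^{-2}\ln(20(L+1))\rceil$. Let $M$ be the least odd integer that is at least $50k\ln(\chi N/\delta)$. Steps 1–3 run together during the pass.

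1. For each color, layer the points of that color and run $M$ independent cascades on them. These cascades share their layers.
2. For free centers only, also layer the whole stream without regard to color. Choose one of these layers uniformly at random in advance, and call its points *anchors*. For every anchor $q$ and every group $g$ of every cascade, maintain the number $\operatorname{cnt}(q,g)$ of points of $g$ that arrive after $q$ and lie within $4r$ of it. Keep a uniformly random one of those points as a *witness*. Use $\operatorname{cnt}(q,g)$ in place of the default credit.
3. Give up if some layering holds more than $2z+k$ points, if there are more than $200k$ anchors, or if the cascades have more than $100\chi M\kappa$ leaders in total.
4. After the pass, let $\hat e_a(U)$ be the median of $\max_\ell e_\ell(U)$ over the cascades of color $a$. The candidate centers are the sites, or all stored points in the free version. Enumerate lists of at most $k$ candidates, together with profiles that have no zero row and have total at least $n-z$. Propose the first pair that the rule permits and that satisfies (3) with $\hat e_a$ in place of $|B_a|$. Give up if there is none. □

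**Lemma 4.2.** *Algorithm 4.1 is a test with error $\delta$.*

*Proof.* We analyze a run that ignores step 3 and account for that step at the end. By Hoeffding's inequality, if $M$ independent events each have probability at most $1/10$, then at least $M/5$ of them occur with probability at most $\exp(-M/50)$.

*Validity.* Consider all nonempty sets $U$ of at most $k$ input points or sites. There are at most $N^k$ of them. By Lemma 3.2(c), a given cascade is inaccurate for a given $U$ with probability at most $1/10$. Thus, except with probability $\chi N^k\exp(-M/50)\le\delta$, we have:

> (A) For every color and every such $U$, fewer than $M/5$ cascades of that color are inaccurate for $U$.

Under (A), $\hat e_a(U)\le|B_a(U)|$ for all $a$ and $U$. Every proposal then satisfies (3) and is valid.

*Choice of centers.* Suppose now that $O_1,\dots,O_{k'}$ form a permitted clustering of radius at most $r$. We find candidate centers with which its profile passes step 4. In the listed version, take its own centers $c_j$ and call every cluster *exposed*.

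In the free version, condition on the choice of the anchor layer. The cascades of one color, with their witnesses, remain independent and identically distributed. Call $O_j$ *exposed* if either of the following holds:

- one of its points is stored in some layering;
- for some color, a cascade of that color ends with a leader or witness in $O_j$ with probability at least $1/(20k)$.

Call it *hidden* otherwise. This classification does not depend on the outcomes of the cascades.

Except with probability $k\exp(-M/(20k))\le\delta$, every exposed cluster has a stored point, which we take as $c_j$. If $O_j$ is hidden, its first point passed the layers of step 2 and so has an earlier neighbor among the anchors. Take the first such anchor as $c_j$.

In both versions, an exposed cluster lies within $(\gamma-2)r$ of its center. A hidden cluster lies within $4r$ of its center and arrives after it, so $\operatorname{cnt}(c_j,g)$ counts every point of $g\cap O_j$.

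*Hidden clusters.* Consider one cascade and a hidden cluster $O_j$. Put $\tau_j=1$ if $O_j$ contains a leader. Otherwise put
$$\tau_j=\max_{g:\,g\cap O_j\ne\emptyset}\frac{|g\cap O_j|}{\operatorname{cnt}(c_j,g)},$$
with $\tau_j=0$ if there is no such group. Given the groups, the cascade has a leader or witness in $O_j$ with probability at least $\tau_j$. Since $O_j$ is hidden, $\mathbb E[\tau_j]<1/(20k)$. By Markov's inequality, with probability at least $19/20$,
$$\sum_{j\text{ hidden}}\tau_j<1. \tag{4}$$

*The inequalities.* Fix a color $a$ and a nonempty set $J$ of cluster indices. Let $O$ be the set of points of color $a$ in $\bigcup_{j\in J}O_j$. Let $X$ be the set of points of color $a$ outside $O$ that have a neighbor in an exposed cluster $O_j$ with $j\in J$. Neither set depends on the outcomes of the cascades. Both lie in $B_a(U)$, where $U=\{c_j:j\in J\}$.

Call a cascade of color $a$ *good for* $J$ if it satisfies (4) and respects $X$. By Lemma 3.2(b), it fails to be good with probability at most $1/20+2\eta\kappa=1/10$. Hence, except with probability $\chi2^k\exp(-M/50)\le\delta$, for every $a$ and $J$ fewer than $M/5$ cascades of color $a$ fail to be good. Together with (A), this leaves a majority that are both good for $J$ and accurate for $U$.

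Take such a cascade, and let $\ell\ge-1$ be the highest level at which $X$ is not thin. Let $g$ be a group above level $\ell$, with leader $v$. Since the cascade respects $X$, we have $v\notin X$. We claim that $w(U,g)\ge|g\cap O|$.

Suppose first that $g$ contains a point of an exposed cluster with index in $J$. Then $v$ is a neighbor of that point, so $v\notin X$ forces $v\in O$. By (4), no hidden cluster contains a leader. Thus $v$ lies in an exposed cluster $O_i$ with $i\in J$, and $w(c_i,g)=|g|$.

Otherwise all points of $g\cap O$ belong to hidden clusters, and (4) gives
$$|g\cap O|\le\sum_{j\in J\text{ hidden}}\tau_j\operatorname{cnt}(c_j,g)\le w(U,g).$$

This proves the claim, and Lemma 3.2(d) gives $e_\ell(U)\ge|O|$. Since this holds for a majority of the cascades, $\hat e_a(U)\ge|O|=\sum_{j\in J}m_{ja}$. Step 4 therefore finds a proposal.

Finally, (1) shows that no layering overflows and that the expected number of anchors is at most $2k$. By Lemma 3.2(a) and Markov's inequality, step 3 gives up with probability at most 0.02. The total probability of giving up is at most $0.02+3\delta\le0.05$. □

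**Theorem 4.3.** *For every rule, there is a one-pass algorithm that, with probability at least 0.9, returns the centers and the exact profile of a permitted clustering, together with a bound $R$ on its radius. The bound satisfies $R\le(4+\epsilon)r^*$ for free centers and $R\le(3+\epsilon)r^*$ for listed centers. The algorithm uses*
$$O\bigl(\epsilon^{-1}\ln(\epsilon^{-1})\,\chi\,(z+k^3\log^5N)\bigr)$$
*memory. The pass takes polynomial time and does not consult the rule. The final search takes $N^{O(k\chi)}$ steps and calls to the rule.*

*Proof.* Apply Lemma 2.1 to Algorithm 4.1, with $\epsilon$ divided by a suitable constant. For the offline algorithm, enumerate centers and profiles as in step 4, try every distance from a candidate to a location as the radius, and check Hall's condition with exact counts. This is optimal for listed centers. For free centers it loses at most a factor of 2, since any point of a cluster can serve as its center.

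In one test, the layerings hold $O(\chi(k+z))$ points. We have $M=O(k\log N)$ and $s=O(k^2\log^3N)$, so the samples take $\chi M(L+1)s=O(\chi k^3\log^5N)$ words. By step 3, the leaders, counters and witnesses take $O(k\cdot\chi M\kappa)=O(\chi k^3\log^2N)$ words. The search examines $N^{O(k\chi)}$ pairs, one at a time, and checks at most $\chi2^k$ inequalities for each. □

### 4.1 Exact Per-cluster Statistics

The statistics computed in [20] come from a fractional allocation, in which one person may be shared among several clusters. For an attribute with $\chi$ possible values, Theorem 4.3 gives integral statistics. We use the attribute as the color, and the reported profile is then its histogram in an actual partition. The rule may also constrain this histogram. It may require, for example, that every cluster contain at least $b$ people and that no diagnosis account for more than half of any cluster.

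## 5 Clustering with Both Outliers and Anonymity

In this section, centers are free, there is one color, and a clustering is permitted if each cluster has at least $b$ points. Proposals consist of centers alone. Algorithm 4.1 spends exponential time both in choosing centers and in checking (3). We show how to do each in polynomial time.

Centers will be chosen by the greedy method of Charikar et al. [10], which Aggarwal et al. [2] adapted to anonymity. Given a set $W$ of initially uncovered points, a *greedy step* selects an allowed center with the most uncovered neighbors in $W$, provided that number is positive. It then covers all points of $W$ within $4r$ of that center. The set of allowed centers may change between steps. We include the analysis for completeness.

**Lemma 5.1.** *Let $W_1,\dots,W_t\subseteq W$ be disjoint sets of mutual neighbors. Suppose that whenever $W_i$ has uncovered points, some allowed center is a neighbor of all of them. Then $t$ greedy steps cover at least $\sum_i|W_i|$ points.*

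*Proof.* We use induction on $t$ and may assume that the $W_i$ are nonempty. Let $D$ and $E$ be the sets of points of $W$ within $2r$ and $4r$ of the first center. If $D$ meets some $W_i$, then $W_i\subseteq E$. Otherwise take any $i$; then $|D|\ge|W_i|$ and $D$ is disjoint from every $W_j$. In both cases $|E|\ge|W_i|+\sum_{j\ne i}|W_j\cap E|$. Apply the induction hypothesis to $W\setminus E$ and the sets $W_j\setminus E$ for $j\ne i$. □

To check (3) for centers $c_1,\dots,c_t$ with $t\le k$, we use a single, more accurate cascade and certify whole families of sets at once. For $J\subseteq\{1,\dots,t\}$, write $U_J=\{c_j:j\in J\}$. Consider the ordered pairs $(i,j)$ with $1\le i\le t$, $0\le j\le t$ and $i\ne j$. We say that $J$ *splits* $(i,j)$ if $i\in J$ and $j\notin J$. The index 0 belongs to no $J$.

**Algorithm 5.2 (Verifying anonymity).** During the pass, run one cascade with default credits and with
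$$\eta=\frac1{200k^2\kappa},\qquad s=\bigl\lceil\eta^{-2}\bigl(k+\ln(4(L+1)/\delta)\bigr)\bigr\rceil.$$
After the pass, given the centers, maintain a set of *settled* pairs, initially empty. Call $J$ *open* if it splits no settled pair.

For $\ell=L,L-1,\dots,-1$, examine every pair $(i,j)$ in turn. Settle it if $e_\ell(U_J)\ge b|J|$ holds for every open $J$ that splits it. Accept if all pairs are settled at the end. □

**Lemma 5.3.** *Let the centers be chosen independently of the cascade.*

*(a) Algorithm 5.2 runs in polynomial time.*

*(b) Except with probability $\delta/2$, it accepts only if each center can be given $b$ points of its own within distance $4r$.*

*(c) If the centers lie in different clusters of a permitted clustering of radius at most $r$, it accepts with probability at least $0.99-\delta/2$.*

*Proof.* For (a), we must minimize $e_\ell(U_J)-b|J|$ over the open sets $J$ that split $(i,j)$. Form a directed graph with a node 0 and a node of weight $-b$ for each center. Add a node of weight 1 for each point of $Q$, of weight $|g|$ for each group $g$ above level $\ell$, and of weight $n_\ell/s$ for each sample of level $\ell$. Draw an arc from each center to each item that it counts in (2), and an arc for each settled pair.

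Up to the constant $\eta n_\ell$, we seek the least weight of a set of nodes that contains $i$, avoids $j$ and 0, and has no outgoing arc. This is a minimum cut problem [22].

By Lemma 3.2(c), the cascade is accurate for all the sets $U_J$ except with probability $\delta/2$. Assume that it is. If the algorithm accepts, every nonempty $J$ splits a settled pair $(i,0)$, so at some moment it ceased to be open. At that moment we had $b|J|\le e_\ell(U_J)\le|B(U_J)|$. Hall's theorem now gives (b).

For (c), let $O_i$ be the cluster containing $c_i$, and let $O_0$ consist of all input points outside $O_1,\dots,O_t$. For each pair $(i,j)$, let $X_{ij}$ be the set of points of $O_j$ with a neighbor in $O_i$. There are at most $k^2$ pairs, so the cascade respects all these sets with probability at least $1-2\eta\kappa k^2=0.99$. Assuming this, we show by downward induction on $\ell$ that, after round $\ell$, every pair whose set $X_{ij}$ is not thin at level $\ell$ is settled.

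Let $(i,j)$ be such a pair. Let $J$ split it and be open when it is examined in round $\ell$, and put $O=\bigcup_{i'\in J}O_{i'}$. Consider a group $g$ at a level $\ell'>\ell$ that meets $O_{i'}$ for some $i'\in J$, and suppose that its leader lies in $O_{j'}$.

If $j'\notin J$, the leader lies in $X_{i'j'}$, which is therefore not thin at level $\ell'$. The pair $(i',j')$ is then already settled, contradicting the openness of $J$. Hence $j'\in J$, the leader is within $2r$ of $c_{j'}$, and $w(U_J,g)=|g|$.

The sets $O$ and $X_{ij}$ are disjoint subsets of $B(U_J)$, so Lemma 3.2(d) gives $e_\ell(U_J)\ge|O|\ge b|J|$. Thus $(i,j)$ is settled. Since no set is thin at level $-1$, the algorithm accepts. □

Part (c) needs centers that are not outliers. We obtain them by sampling at a rate well below $1/z$. When $b$ is too small for such a sample to reach every cluster, we can afford to store enough points to check the cluster sizes directly.

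**Algorithm 5.4 (Test for outliers and anonymity).** Let $\Lambda=\lceil3\ln(2n/\delta)\rceil$. Call $b$ *large* if $b\ge100(z+1)\Lambda$ and *small* otherwise. Put $\theta=\Lambda/b$ if $b$ is large and $\theta=1$ if it is small, and let $T'=2kb\theta$. Steps 1–3 run together during the pass, with independent randomness.

1. Whenever a point arrives farther than $4r$ from all *committed* centers, commit to it with probability $1/(100(z+1))$, and otherwise store it as *pending*. Give up if more than $k$ points are committed or more than $10100k(z+1)$ are pending.
2. Mark each point with probability $\theta$. Layer the marked points into $T'$ layers, and let $H$ be the set stored. Give up if $|H|>kT'+z$.
3. If $b$ is large, run the cascade of Algorithm 5.2 on the whole stream. Give up if $|Q|>2z+k$ or there are more than $100\kappa$ leaders.
4. After the pass, call a point *rich* if at least $T'$ points of $H$ lie within $4r$ of it, and *full* if it has at least $b$ neighbors in $H$. Let $W$ be the set of pending points farther than $4r$ from all committed centers.
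5. Extend the committed centers by greedy steps on $W$, until there are $k$ centers or no step is possible. The uncovered rich points of $W$ are always allowed. If $b$ is small, so are the uncovered full points of $W$. If $b$ is large, so are all points of $H$.
6. Check that at most $z$ points of $W$ remain uncovered. Check the centers that are not rich as follows: for small $b$ they must all be full, and for large $b$ Algorithm 5.2 must accept them. Propose the centers if both checks succeed, and give up otherwise. □

**Theorem 5.5.** *For clustering with free centers, at most $z$ outliers and at least $b$ points per cluster, a one-pass polynomial-time algorithm returns, with probability at least 0.9, centers and a radius $R\le(4+\epsilon)r^*$ at which they are valid. For every $b$, it uses*
$$O\bigl(\epsilon^{-1}\ln(\epsilon^{-1})\,(k^2z\log N+k^8\log^4N)\bigr)$$
*memory.*

*Proof.* We show that Algorithm 5.4 is a test and then apply Lemma 2.1.

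*Validity.* Except with probability $\delta/2$, every rich input point has at least $kb$ input points within $4r$. For small $b$ this is certain. For large $b$, a ball with fewer than $kb$ points receives $T'=2k\Lambda$ or more marks with probability at most $\exp(-k\Lambda/3)\le\delta/(2n)$, by the Chernoff bound.

Suppose that step 6 succeeds. For small $b$, the centers are pairwise more than $4r$ apart, so the full centers can take disjoint sets of $b$ neighbors. For large $b$, Lemma 5.3(b) provides such sets within $4r$ for the centers that are not rich, except with probability $\delta/2$.

Serve the centers that are not rich first and the rich ones afterwards. Each rich center finds $b$ unused points, since at most $(k-1)b$ have been taken. Finally, $W$ contains every input point farther than $4r$ from all committed centers. Hence all but at most $z$ points can be allocated within $4r$, and the proposal is valid.

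*Existence of a proposal.* Fix a permitted clustering of radius at most $r$. With probability at least 0.99, none of its outliers is committed. Once a point of a cluster is committed, no later point of that cluster becomes pending. The expected number of pending points is thus at most $100k(z+1)+z$, and their limit is exceeded with probability at most 0.01. Step 2 never gives up, and step 3 does so with probability at most 0.01.

For large $b$, some outlier is marked with probability at most $z\theta\le0.01$. Some cluster has no marked point with probability at most $k\exp(-\Lambda)\le0.01$. Assume that none of these five bad events occurs.

The committed centers lie in different clusters, so there are at most $k$ of them, and their clusters do not meet $W$. Let $O_j$ be any other cluster. If one of its marked points is missing from $H$, that point has $T'$ neighbors in $H$, so all points of $O_j$ are rich. Otherwise, for small $b$ all points of $O_j$ are full, and for large $b$ some point of $O_j$ lies in $H$.

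In every case Lemma 5.1 applies to the sets $W\cap O_j$. These sets contain all but at most $z$ points of $W$, so the first check of step 6 succeeds.

For small $b$, the same argument shows that the committed centers are rich or full, so the second check succeeds. For large $b$, each greedy center had an uncovered neighbor when it was chosen, so it is not a neighbor of any earlier center. A center that is not rich is committed or marked, and so is not an outlier. These centers therefore lie in different clusters. They depend only on steps 1 and 2, so Lemma 5.3(c) applies. The total probability of giving up is at most $0.06+\delta/2<0.08$.

*The offline algorithm.* On the weighted summary, try every $r\ge0$ such that $2r$ is a distance between two of its points. Perform $k$ greedy steps on the whole summary, allowing the uncovered points that have at least $b$ neighbors, counted with multiplicity.

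The chosen centers have disjoint neighborhoods, so they are valid at radius $4r$ if at most $z$ points stay uncovered. By Lemma 5.1, this happens when $2r$ is the largest diameter of an optimal cluster. We thus have a 4-approximation.

*Memory and time.* One test stores $O(k(z+1))$ pending points. The set $H$ has $O(k^2(z+1)\log N)$ points. The cascade takes $O(z+k^7\log^4N)$ words, and the cut computations take at most $O(k)$ times as many. Every step runs in polynomial time. □

## 6 Optimality of the Approximation Factors

The lower bounds in this section allow the algorithm to store arbitrary bits, to compute without limit, and to know the metric space in advance. With free centers, it must still output input points, and it is still compared with an optimum whose centers are unrestricted.

We reduce from the indexing problem. Alice holds $\sigma\in\{0,1\}^t$, Bob holds an index $i$, and Bob must determine $\sigma_i$ with probability $2/3$ from one message sent by Alice. The message must have $\Omega(t)$ bits [19]. In our reductions, it is the memory of the algorithm after it has read Alice's points.

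**Theorem 6.1.** *Consider a one-pass algorithm that, with probability at least $2/3$, achieves a factor below 4 with free centers or below 3 with listed centers. Even for one color and a tree metric with $O(n)$ vertices, it needs:*

*(a) $\Omega(n/b)$ bits for $k=2$, minimum cluster size $b$, and $z$ outliers, where $1\le z<b$;*

*(b) $\Omega(n)$ bits for $k=5$, no outliers, and a uniform upper bound on the cluster size;*

*(c) $\Omega(n/b)$ bits for $k=2$, no outliers, and minimum cluster size $b\ge2$, if it must report a radius that meets the factor and at which its centers are valid.*

*In (a) and (b), the algorithm need only output centers.*

*Proof.* Let $t\ge3$. Take a tree with root $h$ and, for each $j\in\{1,\dots,t\}$ and $a\in\{0,1\}$, a leg $h,x_{ja},f_{ja},y_{ja}$ of three unit edges. The sites are $h$ and the vertices $f_{ja}$. All input points will be $x$- or $y$-vertices.

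Call an input point $y_{ja}$ *stranded* if $x_{ja}$ is not in the input. It is then at distance at least 4 from every other input location. The only site at distance less than 3 from it is $f_{ja}$, which is at distance at least 3 from every other input location. So in either version, if the algorithm's radius is below $\gamma$, a cluster that contains a stranded point or is centered on its leg contains only copies of that point.

(a) Alice inserts $b$ copies of $x_{j\sigma_j}$ for each $j$. Bob inserts $z$ copies each of $y_{i0}$ and $y_{i1}$, so that $n=tb+2z$. Radius 1 is feasible: $f_{i\sigma_i}$ serves its own leg, $h$ serves the other $x$-points, and the $z$ stranded points are dropped.

At any radius below $\gamma$, the stranded points are too few to form a cluster. Their leg therefore has no center, and they use up the outlier budget. The copies of $y_{i\sigma_i}$ must then be served, which requires a center on their leg. Bob reads $\sigma_i$ from the centers.

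(b) Join the roots of two copies of the tree by an edge of length 10, and let the capacity be $t-1$. For each $j$, Alice inserts $x_{j\sigma_j}$ in the first copy and $x_{j,1-\sigma_j}$ in the second. Bob inserts $y_{i0}$ in both, so that $n=2t+2$. Exactly one of his points is stranded.

In the copy without a stranded point, the centers $h$ and $f_{i0}$ suffice at radius 1. In the other copy, $h$, $f_{i0}$ and $f_{i1}$ suffice. Hence $r^*\le1$. At any radius below $\gamma$, each copy needs two clusters for its $t$ $x$-points, and the stranded point needs one of its own. Bob learns $\sigma_i$ from which copy has three centers.

(c) Alice acts as in (a), and Bob inserts one copy of $y_{i0}$. If $\sigma_i=0$, then $r^*\le1$ and the reported radius is below $\gamma$. If $\sigma_i=1$, Bob's point is stranded and cannot form a cluster alone, so the reported radius is at least $\gamma$. □

Some linear dependence on $z$ is also needed, for any finite factor. Take $k=1$ and $t=z$, with the $x$-vertices as sites. Alice inserts each $x_{j\sigma_j}$ once, and Bob inserts $x_{i0}$ and $x_{i1}$. The only clustering of radius 0 is centered at $x_{i\sigma_i}$, so $\Omega(z)$ bits are required.

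## 7 Conclusions

With small memory and one pass, the best factors for $k$-center clustering under arbitrary constraints on counts are 4 for free centers and 3 for listed centers. Outliers with anonymity already force these factors, and no further constraint on counts increases them.

Several questions remain. We do not know whether $k^3$ in Theorem 4.3 can be reduced to $k$, or whether the polynomial-time algorithm can also be made additive in $z$. Our lower bound of 4 compares against an optimum with unrestricted centers, and we have not determined the threshold when the optimum too must use input points. Finally, it would be useful to know which other rules allow the exhaustive search to be replaced by a polynomial-time procedure without loss in the factor.
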